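# Factorial Lower Bounds for Branch-and-Bound on Small Cost-Independent Formulations of Sequencing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain-independent dynamic programming outperforms mixed-integer programming (MIP) on several sequencing problems, but experiments cannot tell whether a better MIP model would close the gap. We prove a worst-case separation for talent scheduling, which dynamic programming solves with $2^n$ states for $n$ scenes. We consider formulations in which costs appear only in the objective, and cuts and branchings come from lists that are fixed in advance and counted in the size. For every such linear or semidefinite formulation of polynomial size, branch-and-bound needs $n^{\Omega(n)}$ leaves. This holds even with two scenes per actor, that is, for weighted minimum linear arrangement. For linear formulations of size $2^{n^\alpha}$, $0<\alpha<1$, with polynomially many branchings, we determine the exponent: on instances with quasi-polynomially many actors, $(n!)^{1-\alpha-\zeta}$ leaves are necessary and $(n!)^{1-\alpha+\zeta}$ suffice, for every $\zeta>0$. Cost independence is needed, since branching on partial costs gives trees with $O(n^24^n)$ leaves.

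## 1. Introduction

In a model-based paradigm, a user writes down a problem and leaves the search to a general solver. Kuroiwa and Beck [1] built such a paradigm, domain-independent dynamic programming (DIDP), on dynamic programming (DP), and compared it with mixed-integer programming (MIP). One of the sharpest contrasts was in talent scheduling. Their best solver solved 239 of 1000 instances to optimality, and 231 with a trivial dual bound. The MIP solver solved none. From related observations on other problems, they suggested that the state-based representation is itself an advantage.

An experiment compares particular models, and a MIP model can be improved by auxiliary variables, valid inequalities, and better branching. We ask whether such improvements can bring branch-and-bound down to the $2^n$ states of DP. Two standard tools cannot give a negative answer. Complexity assumptions cannot, because the problem has an algorithm with that running time. Lower bounds on extended formulations cannot do so alone, because the DP graph yields an exact linear program of size $2^{O(n)}$.

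We show that branch-and-bound needs $n^{\Omega(n)}$ leaves on every polynomial-size formulation whose constraints, cuts, and branchings do not depend on the costs. The reason is that a schedule carries about $n\log n$ bits, while a DP state carries $n$. We use the set of completed scenes as a memory that is overwritten many times, so that $\Theta(n\log n)$ bits pass through it and contribute to the cost. DP forgets these bits once it has paid for them. A search tree has to enumerate a constant fraction of them.

### 1.1. Related Work

Lower bounds for branch-and-bound go back to Jeroslow [2], and Dey, Dubey, and Molinaro [3] proved exponential bounds for general disjunctions. The closest comparison with DP is due to Dey and Shah [4]. They showed that a standard lot-sizing formulation needs $2^{n/2-1}$ leaves, although DP solves the problem in polynomial time. The results in [3, 4] allow more disjunctions than ours, but each concerns a given formulation.

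The theory of extended formulations [5, 6, 7] quantifies over all relaxations in which the instance enters only through the objective, and we adopt this convention. We use rank bounds of Lee, Raghavendra, and Steurer [8] and of Kothari, Meka, and Raghavendra [9]. These results, like the recent semidefinite bounds of Kothari and Lin [10], concern relaxations without branching. Cevallos, Weltge, and Zenklusen [11] bounded the number of integer variables in small formulations, obtaining $\Omega(n/\log n)$ for the traveling salesperson problem. Such a bound does not bound tree size. We know of no earlier superexponential tree bound that holds for all small formulations of a problem with a $2^n$-state DP model.

Our proofs borrow several ideas. Reusing memory whose bits can be set only once is due to Rivest and Shamir [12]. Pointer gadgets and spread sets come from lifting theorems [13, 14, 15], and bounding the two sides of a rectangle separately comes from asymmetric communication complexity [16]. Lemma 2 adapts asymmetric Prover–Delayer games [17]. Lemma 3 uses the minimal fragments of Park and Pham [18] and a lemma of Pajor [19].

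### 1.2. Contributions

The first three results concern the cost-independent formulations of Definition 2.

- Every linear or semidefinite formulation of polynomial size needs $n^{\Omega(n)}$ leaves on some instance with two scenes per actor (Theorem 2).
- Linear formulations of size $2^{n^\alpha}$ with at most $n^a$ branchings need $(n!)^{1-\alpha-\zeta}$ leaves with $n^{O(\log n)}$ actors, and $(n!)^{(1-\alpha)/2-\zeta}$ leaves with polynomially many actors (Theorem 3). The number of actors depends on the constants $\alpha$, $a$, and $\zeta$.
- The exponent $1-\alpha$ is attained (Theorem 4).
- If cost-dependent branching is allowed, $O(n^24^n)$ leaves suffice (Theorem 5).

### 1.3. Overview

Section 2 defines the problem and the model of branch-and-bound. Section 3 turns small trees into matrices of small rank. Section 4 builds memory from scenes. Sections 5 and 6 prove the lower and upper bounds, and Section 7 concludes. We write $\log$ for the logarithm to base 2.

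## 2. Talent Scheduling and Branch-and-Bound

### 2.1. The DP Model

In talent scheduling, each actor is paid for every day from their first scene to their last. A restricted family of instances suffices for us.

**Definition 1.** In $\mathrm{TS}(n,d)$, there are $n$ one-day scenes and one actor for each set $A$ of scenes with $2\le|A|\le d$. An instance is a vector $c$ of positive integer wages. A *schedule* $\pi$ is an order of the scenes, and
$$\mathsf{cost}_c(\pi)=\sum_A c_A\,\mathsf{span}_A(\pi),$$
where $\mathsf{span}_A(\pi)$ counts the days from the first to the last scene of $A$, inclusive. The minimum cost is $\mathsf{opt}_c$. The *prefix* $S_j$ is the set of the first $j$ scenes.

Up to an additive constant, $\mathrm{TS}(n,2)$ is weighted minimum linear arrangement. The DP model in [1], based on [20], has one state for each set of scenes. Complete anytime beam search (CABS), the best solver in [1], repeats beam search while doubling the beam width.

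**Proposition 1.** *CABS solves every instance of $\mathrm{TS}(n,d)$ with at most $(n+1)2^n$ expansions, even with the zero dual bound.*

*Proof.* Each state belongs to one layer, so one beam search expands at most $2^n$ states. All solutions have length $n$. A beam search of width $2^n$ therefore discards nothing because of its width and proves optimality. ∎

### 2.2. Formulations and Trees

**Definition 2.** A *formulation* of $\mathrm{TS}(n,d)$ consists of the following.

- A point $\mathbf p(\pi)$ in a real vector space for each schedule $\pi$.
- An affine function $w_c$ for each instance $c$, with $w_c(\mathbf p(\pi))=\mathsf{cost}_c(\pi)$ for all $\pi$.
- A list of linear inequalities, each of which may hold at only some of the points.
- Optionally, a linear matrix inequality that holds at all the points.
- A list of $Q\ge1$ *branchings*. A branching is a pair of linear inequalities such that each point $\mathbf p(\pi)$ satisfies exactly one.

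Only $w_c$ depends on $c$. The *size* $R$ is the number of listed inequalities, plus the order of the matrix inequality, plus $2Q$. The formulation is *linear* if it has no matrix inequality.

**Definition 3.** For a set $X$ of schedules, $\mathsf{Rel}(X)$ is the set of points in the affine hull of $\mathbf p(X)$ that satisfy the matrix inequality and every listed or branching inequality valid on $\mathbf p(X)$.

A *tree* is a binary tree with a branching at each inner node. It partitions the schedules among its leaves. It is *closed* for $c$ if $w_c\ge\mathsf{opt}_c$ on $\mathsf{Rel}(X)$ for every nonempty part $X$.

A completed branch-and-bound run that draws its cuts and branchings from the lists produces a closed tree. The definition also gives the solver the optimal value, the best branching choices, all valid equations, all locally valid listed cuts, and exact detection of empty nodes. An integer variable contributes one branching for each threshold in its range. A model that keeps only one of a schedule and its reversal is covered by giving both the same point.

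**Example 1.** Let the binary variable $x_{uj}$ indicate $u\in S_j$, and let $\ell_{Aj}$ indicate that actor $A$ is paid on day $j$. Minimize $\sum_{A,j}c_A\ell_{Aj}$ subject to
$$0=x_{u0}\le\dots\le x_{un}=1,\qquad \sum_u x_{uj}=j,\qquad \ell_{Aj}\ge0,\qquad \ell_{Aj}\ge x_{uj}-x_{v,j-1}\quad(u,v\in A).$$
With branching on the $x_{uj}$, this is a linear formulation. Its size is polynomial in $n$ and the number of actors.

## 3. From Search Trees to Matrix Ranks

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. Its *psd rank* is the least $r$ such that its entries can be written as $\mathrm{tr}(Z_iU_j)$ with positive semidefinite $r\times r$ matrices $Z_i$ and $U_j$. Both ranks are subadditive, and neither grows when rows or columns are deleted or repeated. The psd rank is at most the nonnegative rank. In this section, *rank* means nonnegative rank for a linear formulation and psd rank otherwise.

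### 3.1. Sets Shared by Many Trees

We start with the usual factorization argument [5, 6].

**Lemma 1.** *Let $X$ be a nonempty set of schedules and $Y$ a set of instances. Suppose that each $c\in Y$ has a closed tree in which one leaf receives all of $X$. Then the matrix $(\mathsf{cost}_c(\pi)-\mathsf{opt}_c)_{\pi\in X,c\in Y}$ has rank at most $R+1$.*

*Proof.* Since $\mathsf{Rel}$ is monotone, $w_c\ge\mathsf{opt}_c$ on $\mathsf{Rel}(X)$. Let $Z_\pi$ be the block-diagonal matrix whose blocks are the number 1 and the slacks at $\mathbf p(\pi)$ of the inequalities defining $\mathsf{Rel}(X)$, including the matrix inequality.

Suppose that $\sum_{\pi\in X}\mu_\pi Z_\pi\succeq0$. Then $\sum\mu_\pi\ge0$. If this sum is positive, $\sum\mu_\pi\mathbf p(\pi)/\sum\mu_\pi$ lies in $\mathsf{Rel}(X)$, so $\sum\mu_\pi(\mathsf{cost}_c(\pi)-\mathsf{opt}_c)\ge0$. If it is zero, the same inequality follows by increasing one $\mu_\pi$ and taking a limit. Thus $Z_\pi\mapsto\mathsf{cost}_c(\pi)-\mathsf{opt}_c$ defines a linear functional on the span of the $Z_\pi$ that is nonnegative on positive semidefinite matrices.

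Restrict all matrices to the range of $\sum_\pi Z_\pi$. The span then contains a positive definite matrix, so the Hahn–Banach theorem extends the functional to $Z\mapsto\mathrm{tr}(ZU_c)$ with $U_c\succeq0$. For a linear formulation, the $Z_\pi$ are diagonal, and this is a nonnegative factorization. ∎

Different instances have different trees, and describing a leaf may take more bits than describing the instance. The next lemma finds, inside some leaf, a large set with a short description.

**Lemma 2.** *Fix $Q$ binary queries on a nonempty finite set $\Omega$, and let $M\ge2$, $L\ge1$, and $\gamma=\max\{1,\log(2Q)/\log M\}$. There is a family of at most $(2Q+1)^{M\ln L}$ subsets of $\Omega$, each of size at least $|\Omega|/(2L^\gamma)$, such that every decision tree over these queries with at most $L$ leaves sends all of some member to one leaf.*

*Proof.* To *clean* a set $X$, repeat the following while possible. Take the first query that splits $X$ into two nonempty parts, one of size less than $|X|/(2Q)$, and delete that part. Cleaning does not depend on the tree.

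Given a tree, start at the root with $X$ equal to the cleaned $\Omega$. If the current query is constant on $X$, follow its answer. Otherwise, its smaller part has a fraction $q\ge1/(2Q)$ of $X$. Give this part the weight $\max\{q,1/M\}\le1/2$, and give the other part the complementary weight. Some child has at most its weight times the number of leaves below the current node. Move to that child, replace $X$ by its part, and clean again. Call this a *split*.

We end at a leaf that receives all of $X$, and the product of the chosen weights is at least $1/L$. Each weight is at most $1-1/M$, so there are at most $M\ln L$ splits. The final $X$ is determined by their queries and answers, which bounds the size of the family.

A split of weight $\omega$ keeps at least a fraction $\omega^\gamma$ of $X$. Indeed, either it keeps at least a fraction $\omega$, or $\omega=1/M$ and it keeps at least $1/(2Q)\ge M^{-\gamma}$. All splits together keep at least a fraction $L^{-\gamma}$. A deletion makes its query constant from then on, so there are at most $Q$ deletions in the whole walk. Together they keep at least a fraction $(1-1/(2Q))^Q\ge1/2$. ∎

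### 3.2. Pattern Matrices

For *pointers* $x\in[m]^N$ and *tables* $y\in\{\pm1\}^{[N]\times[m]}$, write $y(x)=(y_i(x_i))_{i\in[N]}$. For $f:\{\pm1\}^J\to\mathbb R$, the *pattern matrix* $\mathsf{Pat}_s(f)$ has rows $\xi\in[s]^J$, columns $\eta\in\{\pm1\}^{J\times[s]}$, and entries $f(\eta(\xi))$.

The following lemma says that large sets of pointers and tables imitate all pointers and tables over a smaller alphabet, apart from a few coordinates. It allows $m$ to be much smaller than $N$. The proof is in Appendix A.

**Lemma 3.** *Fix $\varepsilon,\delta,\sigma\in(0,1)$. Let $m$ be sufficiently large in terms of $\varepsilon$ and $\delta$, let $s=\lceil m^{\varepsilon/4}\rceil$, and let $N\ge1$. Suppose that $X\subseteq[m]^N$ has size at least $m^{(\varepsilon+(1-\varepsilon)\sigma)N}$ and that $Y$ contains at least a fraction $2^{-Nm^{\varepsilon/8}}$ of all tables. Then there are*

- *a set $J\subseteq[N]$ with $|J|\ge\sigma N$, and $\rho\in\{\pm1\}^{[N]\setminus J}$;*
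- *for each $\xi\in[s]^J$, an element $x^\xi\in X$ and a set $I_\xi\subseteq J$ with $|I_\xi|\le\delta N$;*
- *for each $\eta\in\{\pm1\}^{J\times[s]}$, an element $y^\eta\in Y$,*

*such that $y^\eta(x^\xi)$ and $(\eta(\xi),\rho)$ agree outside $I_\xi$ for all $\xi$ and $\eta$.*

**Definition 4.** A *$k$-local average* is a function $G=|E|^{-1}\sum_{e\in E}\varphi_e$, where each term $\varphi_e:\{\pm1\}^N\to[0,1]$ depends on at most $k$ coordinates. It is *$(\delta,\tau)$-stable* if every set of at most $2\delta N$ coordinates affects at most $\tau|E|$ terms. We write $G_\rho$ for $G$ with some coordinates fixed to $\rho$.

**Definition 5.** An *encoding* of $G-\theta$ on $\Omega\subseteq[m]^N$ with *overhead* $R_0$ consists of a schedule $\pi_x$ for each $x\in\Omega$, an instance $c_y$ for each $y\in\{\pm1\}^{[N]\times[m]}$, and a number $\lambda>0$, such that the matrix
$$G(y(x))-\theta-\lambda\big(\mathsf{cost}_{c_y}(\pi_x)-\mathsf{opt}_{c_y}\big)$$
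is nonnegative and has nonnegative rank at most $R_0$.

**Theorem 1.** *Let $\varepsilon,\delta,\sigma,m,s$ be as in Lemma 3. Let $G$ be a $(\delta,\tau)$-stable $k$-local average, and let $G-\theta$ have an encoding on $\Omega$ with overhead $R_0$. Suppose that, in a formulation of size $R$ with $Q$ branchings, every $c_y$ has a closed tree with at most $L$ leaves, where*
$$2L^\gamma\le|\Omega|\,m^{-(\varepsilon+(1-\varepsilon)\sigma)N},\qquad \gamma=\max\Big\{1,\frac{16\log(2Q)}{\varepsilon\log m}\Big\}.\tag{1}$$
*Then there are $J$ with $|J|\ge\sigma N$ and $\rho\in\{\pm1\}^{[N]\setminus J}$ such that $\mathsf{Pat}_s(G_\rho-\theta+\tau)$ has rank at most*
$$R+R_0+|E|m^{2k}+2.$$
*If $\sigma\ge1-\delta$, we can take $J=[N]$.*

*Proof.* Through $x\mapsto\pi_x$, the branchings are queries on $\Omega$. Apply Lemma 2 with $M=m^{\varepsilon/16}$. By (1), the members of the family are large enough for Lemma 3, and $\gamma\ln L\le N\ln m$. The logarithm of the number of members is at most
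$$M\ln L\cdot2\gamma\log M\le2NM\ln m\log M\le Nm^{\varepsilon/8}.$$
Hence one member $X$ lies within a leaf for a set $Y$ of tables that is also large enough for Lemma 3. By Lemma 1 and Definition 5, the matrix $G(y(x))-\theta$ on $X\times Y$ has rank at most $R+R_0+1$.

Apply Lemma 3. If $\sigma\ge1-\delta$, we may let $\xi$ and $\eta$ range over all $N$ coordinates, choose $x^\xi$ and $y^\eta$ from their restrictions to $J$, and add $[N]\setminus J$ to $I_\xi$. In either case $|I_\xi|\le2\delta N$.

Let $E_\xi$ be the set of terms affected by $I_\xi$. Put $z=y^\eta(x^\xi)$ and $z'=(\eta(\xi),\rho)$, where $\rho$ is empty if all coordinates are used. Then
$$G(z')-\theta+\tau=(G(z)-\theta)+\frac1{|E|}\sum_{e\in E_\xi}\big(\varphi_e(z')+1-\varphi_e(z)\big)+\Big(\tau-\frac{|E_\xi|}{|E|}\Big).$$
The last term is nonnegative and depends only on the row. Each $e$ contributes a nonnegative matrix whose nonzero rows are determined by $\xi$ and $x^\xi$ on the coordinates of $\varphi_e$. That matrix has at most $m^{2k}$ distinct nonzero rows, and hence rank at most $m^{2k}$. Subadditivity completes the proof. ∎

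### 3.3. Known Rank Bounds

We use three published results. The *sos degree* of $f$ is the least $d$ such that $f$ is a sum of squares of polynomials of degree at most $d/2$ on the cube. The *nonnegative degree* $\deg_+f$ is the least $d$ such that $f$ is a sum of nonnegative functions of at most $d$ coordinates each.

**Fact 1** ([8, Theorem 1.8]). *If $f:\{\pm1\}^h\to\mathbb R_{\ge0}$ has sos degree $d+2$, there is $C_f>0$ such that $\mathsf{Pat}_s(f)$ has psd rank at least $C_f(s/\log s)^{d/4}$ for all $s\ge2h$.*

**Fact 2** (Grigoriev [21]; see [8, Theorem 1.12]). *For odd $h\ge3$, the function $(\sum_iz_i)^2-1$ on $\{\pm1\}^h$ has sos degree at least $h+1$.*

**Fact 3** ([9, Theorem 1.7]). *There are absolute constants $c_0,C_0>0$ such that the following holds. If $f:\{\pm1\}^J\to\mathbb R_{\ge0}$ has mean 1 and $b=\lfloor\log s\rfloor\ge C_0\log|J|$, then $\mathsf{Pat}_s(f)$ has nonnegative rank at least*
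$$2^{c_0b\,(\deg_+(f+1/|J|)-8\deg f)}.$$

The sources state Facts 1 and 3 for submatrices of $\mathsf{Pat}_s(f)$. In [8], all tables are equal and the pointers increase. In [9], each table is a column of a fixed $2^b\times2^b$ sign matrix.

## 4. Set Variables as Write-Once Memory

Fix a *reference scene* $o$. For a set $S$ of scenes, let $S^*=S$ if $o\in S$, and let $S^*$ be the complement of $S$ otherwise. A function of $S$ has *degree* at most $d$ if it is a polynomial of degree at most $d$ in the indicators $\iota_u=[u\in S^*]$, $u\ne o$. Wages can charge any such function at every prefix.

**Lemma 4.** *Let $\Phi$ be an integer-valued function of degree at most $d-1$. There is an instance $c$ of $\mathrm{TS}(n,d)$ such that $\mathsf{cost}_c(\pi)-\sum_{j=1}^{n-1}\Phi(S_j)$ does not depend on $\pi$. If $\Phi$ has degree at most 2, the same holds for $2\Phi$ in $\mathrm{TS}(n,2)$. The wages are at most $2^{O(d)}n(1+\max|\Phi|)$.*

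*Proof.* By Möbius inversion, the multilinear coefficients of $\Phi$ are integers of absolute value at most $2^d\max|\Phi|$. Let $\mathsf{cut}_A(S)$ indicate that $A$ meets both $S$ and its complement. Then
$$\prod_{u\in A}\iota_u=1-\mathsf{cut}_{A\cup\{o\}},\qquad 2\iota_u\iota_v=2-\mathsf{cut}_{\{u,o\}}-\mathsf{cut}_{\{v,o\}}-\mathsf{cut}_{\{u,v\}},$$
and $\sum_j\mathsf{cut}_A(S_j)=\mathsf{span}_A(\pi)-1$. These identities give integer wages, possibly negative. By symmetry, the sum of the spans of all actors does not depend on $\pi$. We can therefore add a common constant to make all wages positive. ∎

**Definition 6.** A *register* consists of a start vector $r_0$ and $K$ scenes, called *cells*, each labeled with an integer vector. Its *content* $r(S)$ is $r_0$ plus the labels of its cells in $S^*$.

The content has degree 1. If $o$ is shot first, shooting the cells in some order makes the content follow a walk. One set of cells can follow many walks.

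**Lemma 5.** *Let $\mathcal W$ be a set of $K$-step integer walks from $r_0$ whose increments all belong to one set of at most $K$ vectors. Some register can follow at least $4^{-K}|\mathcal W|$ of them.*

*Proof.* There are at most $\binom{2K-1}{K}\le4^K$ multisets of increments. Label the cells with the most frequent one. ∎

To penalize invalid contents, we use the following observation. If an integer vector $r$ has coordinate sum 1, then $\|r\|_2^2-1$ is a nonnegative integer, and it is zero exactly when $r$ is a standard unit vector.

## 5. Lower Bounds

### 5.1. Two Scenes per Actor

**Theorem 2.** *For every $a\ge1$, there is $\beta>0$ such that the following holds for all large $n$. For every linear or semidefinite formulation of $\mathrm{TS}(n,2)$ of size at most $n^a$ (Definition 2), there is an instance with wages $n^{O(1)}$ for which every closed tree has more than $n^{\beta n}$ leaves.*

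We divide a schedule into rounds. In each round, the registers receive new pointers, and the cost evaluates a fixed function on the entries they select in the tables of that round. Since the cost must be quadratic, two registers together have to identify the round. We give them clocks with coprime periods.

*Proof.* **The function.** Fix an odd $h>128(a+2)+1$. For $z,z'\in\{\pm1\}^h$, let
$$\varphi_{ij}(z_i,z'_j)=\frac{1+z_iz'_j+[i=j]\,h(1-z_iz'_j)}{2h}\in[0,1],\qquad g=\frac1{h^2}\sum_{i,j}\varphi_{ij},\qquad\theta_0=\frac{h^2+1}{2h^3}.$$
Then
$$2h^3(g-\theta_0)=\Big(\sum_iz_i\Big)\Big(\sum_iz'_i\Big)+h\sum_i(1-z_iz'_i)-1\ \ge\ \Big(\sum_iz_i\Big)^2-1\ \ge\ 0.$$
The first inequality holds because each disagreement between $z$ and $z'$ lowers the product by at most $2h$. It is an equality when $z=z'$.

The cone of functions of sos degree at most $h$ is closed. By Fact 2, we can fix $\tau\in(0,1)$ such that
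$$f_0(z)=g(z,z)-\theta_0+2\tau$$
has sos degree at least $h+1$. Put $\delta=\tau/4$, $\theta=\theta_0-\tau$, and $\Lambda=\lceil6h^3/\tau\rceil$. These constants depend only on $a$.

Let $p$ be the largest integer with $1+(2h+\Lambda)p(p+1)\le n$. Put
$$K=p(p+1)=\Theta(n),\qquad m=\lfloor\sqrt p\rfloor=\Theta(n^{1/4}),\qquad N=2hK.$$
The function $G=K^{-1}\sum_{t=1}^Kg(z_t,z'_t)$ is a 2-local average of $h^2K$ terms. Each coordinate occurs in $h$ terms, so $G$ is $(\delta,\tau)$-stable.

**The schedules.** We use $h$ left registers, with coordinates indexed by $\mathbb Z_p\times[m]$, and $h$ right registers, with coordinates indexed by $\mathbb Z_{p+1}\times[m]$. The first component of an index is the *clock*, and we write $t$ for the residue of $t$. All registers start at the unit vector with index $(0,1)$.

A word $(b_1,\dots,b_K)\in[m]^K$ defines the walk that is at the unit vector with index $(t,b_t)$ after step $t$. There are at most $(p+1)m^2\le K$ possible increments. Choose the registers by Lemma 5. Let $\Omega\subseteq[m]^N$ be the set of $2h$-tuples of words that they can follow, so that $|\Omega|\ge(m/4)^N$.

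All scenes other than $o$ and the cells are *fillers*. For $x\in\Omega$, the schedule $\pi_x$ starts with $o$. In round $t=1,\dots,K$, it shoots the next cell of each register and then $\Lambda$ fillers. The remaining fillers come last.

**The wages.** Write $r_i$ and $r'_j$ for the left and right contents, and $y_{t,i}$ and $y'_{t,j}$ for the corresponding tables. Define
$$T_y(S)=\frac1{h^2}\sum_{i,j}\sum_{t=1}^K\sum_{b,b'\in[m]}\varphi_{ij}\big(y_{t,i}(b),y'_{t,j}(b')\big)\;r_i[t,b]\;r'_j[t,b'].$$
Let $\Delta(S)$ be the sum, over unordered pairs of registers on the same side, of all products of one coordinate from each whose clocks differ. Let $P(S)$ be the sum of $\|r\|_2^2-1$ over all registers. Put
$$F_y=T_y+\Delta+\Gamma P,$$
where the integer $\Gamma=O(n^2)$ is at least $1+|T_y(S)|+|\Delta(S)|$ for all $y$ and $S$. The function $F_y$ has degree at most 2.

We claim that $F_y(S)\ge\theta_0$ for every set $S$. Every content has coordinate sum 1, so either $P(S)\ge1$ and $F_y(S)\ge1$, or all contents are unit vectors. In the latter case, each pair $(i,j)$ selects exactly one $t$ by the Chinese remainder theorem. Hence $0\le T_y\le1$, and $\Delta$ is an integer between 0 and $h^2$. If $\Delta\ge1$, then $F_y\ge1$. If $\Delta=0$, all pairs select the same $t$, and $F_y$ is a value of $g$. This proves the claim.

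Let $\Psi_y(\pi)=\sum_{j=1}^{n-1}F_y(S_j)$. Its minimum $\Psi_y^*$ is at least $(n-1)\theta_0$. Lemma 4, applied to $2h^3F_y$, gives an instance $c_y$ with polynomial wages and
$$\mathsf{cost}_{c_y}-\mathsf{opt}_{c_y}=4h^3(\Psi_y-\Psi^*_y).$$

**The encoding.** In $\pi_x$, the $\Lambda K$ prefixes that immediately precede the fillers of the rounds contribute $\Lambda K\,G(y(x))$ to $\Psi_y(\pi_x)$. Let $\mathcal O_x$ be the set of the other prefixes among $S_1,\dots,S_{n-1}$. For large $n$, their number $n_0$ is at most $3hK$, and $P=0$ at each of them. We have
$$\Lambda K\big(G(y(x))-\theta\big)-\big(\Psi_y(\pi_x)-\Psi_y^*\big)=(\Psi_y^*-\Lambda K\theta_0)+(\Lambda K\tau-2h^2n_0)+\sum_{S\in\mathcal O_x}\big(2h^2-F_y(S)\big).$$
The first two terms on the right are nonnegative and independent of $x$. In the sum, write $2h^2-F_y=(2h^2-1-\Delta)+(1-T_y)$. This is a combination of the constant 1 and the $h^2Km^2$ nonnegative functions $y\mapsto1-\varphi_{ij}(y_{t,i}(b),y'_{t,j}(b'))$, with nonnegative coefficients that depend only on $S$. We thus have an encoding of $G-\theta$ with overhead $O(n^2)$.

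**The bound.** Suppose that every $c_y$ has a closed tree with at most $L=n^{\beta n}$ leaves. Take $\varepsilon=1/2$ and $\sigma=1-\delta$ in Theorem 1. Then $\gamma=O(a)$, and the right side of the inequality in (1) is at least $(m^{\delta/2}/4)^N=n^{\Omega(n)}$. Hence (1) holds for a small enough $\beta>0$. It follows that $\mathsf{Pat}_s(G-\theta+\tau)$ has psd rank at most $n^a+O(n^2)$, where $s=\Theta(n^{1/32})$.

Keep the rows and columns that use the same $h$ pointers and the same $h$ tables in every round and on both sides. This submatrix is $\mathsf{Pat}_s(f_0)$. By Fact 1, its psd rank is at least $n^{(h-1)/128-o(1)}$, which contradicts the choice of $h$. ∎

### 5.2. The Exact Exponent

For the exact exponent, we need a function that stays hard when almost all of its variables are fixed. Appendix B constructs one from random parity equations, following Grigoriev [22] and Schoenebeck [23].

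**Lemma 6.** *Let $0<\varepsilon\le1/4$ and $\tau=\varepsilon/64$. There are integers $k\ge5$ and $D$, and numbers $\delta,\beta\in(0,1)$, such that for all large $h$ there is a system of $Dh$ parity equations on $h$ variables, with $k$ variables each, that has the following properties. Let $g(z)$ be the fraction of equations that $z$ violates. For any $K\ge1$, let $N=hK$ and $G=K^{-1}\sum_{t=1}^Kg(z_t)$. Then:*

1. *$|g(z)-1/2|\le\tau$ for all $z\in\{\pm1\}^h$.*
2. *$G$, with one term for each round and equation, is $(\delta,\tau)$-stable.*
3. *If $|J|\ge\varepsilon N$, $\rho\in\{\pm1\}^{[N]\setminus J}$, and $f=G_\rho-1/2+2\tau$, then $\deg_+(f/\mathbb Ef+1/|J|)>\beta h$.*

**Theorem 3.** *Fix $\alpha,\zeta\in(0,1)$ and $a\ge1$. There is an integer $C$ such that the following holds for all large $n$ and every linear formulation of $\mathrm{TS}(n,d)$ of size at most $2^{n^\alpha}$ with at most $n^a$ branchings (Definition 2).*

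- *(a) If $d=\lceil C\log n\rceil$, there is an instance with wages $n^{O(\log n)}$ for which every closed tree has at least $(n!)^{1-\alpha-\zeta}$ leaves.*
- *(b) If $d=C$, there is an instance with wages $n^{O(1)}$ for which every closed tree has at least $(n!)^{(1-\alpha)/2-\zeta}$ leaves.*

*Proof.* Put $\varepsilon=\zeta/4$ and $h=\lceil n^\alpha\rceil$. We use $h$ groups of $\kappa$ registers, where the constant $\kappa$ is chosen below, and $K=\lfloor(n-1)/(h\kappa+2)\rfloor$ rounds. Thus $K=\Theta(n^{1-\alpha})$ and $h\kappa K=(1-o(1))n$. Take $g$ and $G$ from Lemma 6, and put $\theta=1/2-\tau$.

**The codes.** We need a set $\mathcal B$ of $B$ integer vectors with at most $K$ distinct differences. We also need polynomials $\chi_b$, $b\in\mathcal B$, that take integer values at integer points, sum identically to 1, and satisfy $\chi_b(b')=[b=b']$ on $\mathcal B$.

For (a), fix an integer $q\ge2$ with $q\ge(2q)^{1-\varepsilon}$, and let $l$ be the largest integer with $(2q)^l\le K$. Take $\mathcal B=\{0,\dots,q-1\}^l$ and the Lagrange polynomials
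$$\chi_b(r)=\prod_{j=1}^l\binom{r_j}{b_j}\binom{q-1-r_j}{q-1-b_j}.$$
They have degree $O(\log n)$, and $B\ge(K/2q)^{1-\varepsilon}$.

For (b), take $B=\lfloor\sqrt K\rfloor$, and let $\mathcal B$ consist of zero and the $B-1$ unit vectors in $\mathbb Z^{B-1}$. The polynomials are $1-\sum_jr_j$ and the coordinates $r_j$. They have degree 1.

In both cases, $n^{(1-\alpha)/3}\le B\le n$ for large $n$. Put $m=B^\kappa$ and identify $[m]$ with $\mathcal B^\kappa$. Choose $\kappa$ so that $m^{\varepsilon/16}\ge2n^{\max\{a,C_0\}}$.

**The schedules.** Choose each register by Lemma 5, applied to all $K$-step walks in $\mathcal B$ from a fixed start. The contents of group $i$ after step $t$ form the pointer $x_{t,i}\in[m]$. The set $\Omega$ of pointer vectors that the registers can follow has size at least $4^{-n}m^N$.

Reserve two *marker* scenes for each round. The schedule $\pi_x$ starts with $o$. In round $t$, it shoots the next cell of each register and then the two markers of that round. The remaining scenes come last.

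**The wages.** Let $r_{i1},\dots,r_{i\kappa}$ be the contents of group $i$. For $b=(b_1,\dots,b_\kappa)\in[m]$, define
$$e_{i,b}(S)=\prod_{j=1}^\kappa\chi_{b_j}(r_{ij}(S)),\qquad z_{t,i}(S)=\sum_by_{t,i}(b)\,e_{i,b}(S),\qquad P(S)=\sum_i\Big(\sum_be_{i,b}(S)^2-1\Big).$$
Each $(e_{i,b}(S))_b$ is an integer vector with sum 1. Regard $g$ as a polynomial of degree at most $k$. Put $F_t=g(z_t)+\Gamma P$, where $\Gamma$ is the least integer with $\Gamma\ge1+|g(z_t(S))|$ for all $y$, $t$, and $S$. If $P(S)>0$, then $F_t(S)\ge1$. Otherwise, $z_t(S)\in\{\pm1\}^h$. In both cases, $F_t(S)\ge\theta>0$.

Let $\Phi_y(S)$ be the sum of $F_t(S)$ over the rounds $t$ for which $S$ contains exactly one marker, and let $\Psi_y(\pi)=\sum_{j=1}^{n-1}\Phi_y(S_j)$. In every schedule, each pair of markers is separated by at least one prefix, so $\Psi_y\ge K\theta$. In $\pi_x$, each pair is separated by exactly one prefix, at which the registers hold the pointers of that round. Therefore $\Psi_y(\pi_x)=K\,G(y(x))$.

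The function $2Dh\,\Phi_y$ is integer-valued and has degree at most $2+k\kappa\max_b\deg\chi_b$. Its degree and largest absolute value are $O(\log n)$ and $n^{O(\log n)}$ in case (a), and $O(1)$ and $n^{O(1)}$ in case (b). Lemma 4 gives instances $c_y$ of the required kind. They encode $G-\theta$ with overhead 1, because
$$G(y(x))-\theta=\frac{\Psi_y(\pi_x)-\min\Psi_y}K+\frac{\min\Psi_y-K\theta}K.$$

**The bound.** Take $\sigma=\varepsilon$ in Theorem 1. By the choice of $\kappa$, we have $\gamma=1$. Suppose that every $c_y$ has a closed tree with at most
$$L=\tfrac12\,4^{-n}m^{(1-2\varepsilon)N}$$
leaves. Then (1) holds. For some $f$ as in Lemma 6(3), the matrix $\mathsf{Pat}_s(f)$ therefore has nonnegative rank at most $2^h+n^{O(1)}$. By Lemma 6(3) and Fact 3, this rank is $2^{\Omega(h\log n)}$, a contradiction.

Finally, $m^N=B^{(1-o(1))n}$. Thus $\log L/(n\log n)$ is at least $(1-2\varepsilon)(1-\varepsilon)(1-\alpha)-o(1)$ in case (a), and at least $(1-2\varepsilon)(1-\alpha)/2-o(1)$ in case (b). Both claims follow from $\varepsilon=\zeta/4$ and $n!\le n^n$. ∎

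The size bound leaves room for many cuts. With quasi-polynomially many variables, the list can contain every inequality with at most $n^{\alpha/3}$ nonzero coefficients, each of at most $n^{\alpha/3}$ bits. Theorem 3 then holds even if every such cut is added wherever it is valid.

## 6. Upper Bounds

### 6.1. A Formulation with the Optimal Exponent

**Theorem 4.** *Fix $\alpha\in(0,1)$ and let $d=O(\log n)$. For large $n$, $\mathrm{TS}(n,d)$ has a linear formulation of size at most $2^{n^\alpha}$ with at most $n^2$ branchings in which every instance has a closed tree with $(n!)^{1-\alpha+o(1)}$ leaves or fewer.*

*Proof.* Divide the days into $\lceil n/w\rceil$ windows of at most $w=\lfloor n^\alpha/(2\log n)\rfloor$ consecutive days. The binary variable $x_{uj}$ indicates that scene $u$ is in window $j$. For each sequence $T$ of distinct scenes that fills window $j$, the continuous variable $\lambda_{jT}\ge0$ indicates that $T$ is used. We have $\sum_T\lambda_{jT}=1$ and $\sum_{T\ni u}\lambda_{jT}=x_{uj}$.

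Continuous variables $e_{Aj},e'_{Aj}\ge0$ indicate that $A$ has a scene in an earlier or a later window. For $u\in A$, impose $e_{Aj}\ge x_{ui}$ if $i<j$ and $e'_{Aj}\ge x_{ui}$ if $i>j$. Let $D_A(T,b,b')$ be the number of paid days of $A$ in a window filled by $T$ when these two indicators equal $b$ and $b'$. It is nondecreasing in $b$ and $b'$. Minimize $\sum_{A,j}c_A\ell_{Aj}$ subject to
$$\ell_{Aj}\ge\sum_TD_A(T,b,b')\lambda_{jT}-wb(1-e_{Aj})-wb'(1-e'_{Aj})\qquad(b,b'\in\{0,1\}).$$
Each schedule gives a feasible point in which $\ell_{Aj}$ counts the paid days of $A$ in window $j$. The size is at most $n^{w+1}+n^{O(\log n)}\le2^{n^\alpha}$.

Once all $x_{uj}$ are fixed, $(\lambda_{jT})_T$ is a distribution over the orders of the scenes in window $j$. Drawing these orders independently gives a schedule whose expected cost is at most the objective value. The objective value is therefore at least $\mathsf{opt}_c$.

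Branch on the $x_{uj}$ in a fixed order, stopping at empty nodes. The tree is closed, has depth at most $n^2$, and has at most $\lceil n/w\rceil^n$ nonempty leaves. It thus has at most $(n^2+1)\lceil n/w\rceil^n=(n!)^{1-\alpha+o(1)}$ leaves. ∎

### 6.2. Branching on Partial Costs

A DP solver compares the accumulated costs of partial schedules. If branch-and-bound may branch on such costs, the factorial bound disappears. The proof follows the divide-and-conquer scheme of Gurevich and Shelah [24].

**Theorem 5.** *In Example 1, let $C_I=\sum_{j\in I}\sum_Ac_A\ell_{Aj}$ for an interval $I$ of days. If we also allow the cost-dependent branchings $C_I\le v-1$ or $C_I\ge v$ for integers $v$, then every instance has a branch-and-bound tree with at most $4n^24^n$ leaves, using ordinary linear relaxations.*

*Proof.* For $S\subset S'$, let $V(S,S')$ be the least cost of the days $I=\{|S|+1,\dots,|S'|\}$ over schedules with prefixes $S$ and $S'$. A node has *type* $(S,S')$ if its relaxation fixes these two prefixes, and each of its points with objective value below $\mathsf{opt}_c$ has $C_I<V(S,S')$. The root has type $(\emptyset,[n])$. If $|I|=1$, the constraints imply $C_I\ge V(S,S')$, so the node can be pruned.

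Otherwise, split $I$ into halves $I_1$ and $I_2$. Branch on the $|I|$ variables that determine the prefix $S''$ between them. Choices of the wrong cardinality are infeasible. Then branch on $C_{I_1}\le V(S,S'')-1$ or $C_{I_1}\ge V(S,S'')$. The first child has type $(S,S'')$. The second has type $(S'',S')$, because $V(S,S')\le V(S,S'')+V(S'',S')$.

The number of leaves for intervals of length at most $j$ thus satisfies $L(1)=1$ and $L(j)\le2^{j+1}L(\lceil j/2\rceil)$. Hence $L(n)\le4^{n+\lceil\log n\rceil}\le4n^24^n$. ∎

## 7. Conclusion and Future Work

For talent scheduling, the worst-case advantage of DP over branch-and-bound holds against every polynomial-size formulation in Definition 2. DP needs $2^n$ states, while the best tree needs $n^{\Omega(n)}$ leaves. In the setting of Theorem 3(a), with at least $n^2$ branchings allowed, a formulation of size $2^{n^\alpha}$ lowers the exponent of $n!$ by exactly $\alpha$. Theorem 5 shows that access to partial costs removes the factorial bound.

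These results concern constructed instances, and they do not predict running times on the benchmarks of [1]. They do not cover cuts or learned constraints outside a fixed list, dominance pruning, or caching of subproblems. Theorem 5 shows that small trees exist, but does not show that a solver's branching rule finds them.

Two questions remain open. The first is whether the exponent in Theorem 2 can be brought arbitrarily close to 1. Our sharp bound needs quasi-polynomially many actors and fewer branchings than actors. The second is whether a factorial bound holds for the traveling salesperson problem, where costs depend only on consecutive elements and Lemma 4 is unavailable.

## Appendix A. Proof of Lemma 3

Put $\mu=m^{\varepsilon/8}$. As $m$ grows, $\log s=o(\mu)$ and $\mu=o(s)$. All estimates below are uniform in $N$.

**Step 1: A spread subset.** Take an inclusion-maximal $F\subseteq[N]$ such that at least $|X|m^{-\varepsilon|F|}$ members of $X$ share one assignment to $F$. Let $X'$ consist of these members, and put $J=[N]\setminus F$. From $m^{|J|}\ge|X'|\ge|X|m^{-\varepsilon(N-|J|)}$, we get $|J|\ge\sigma N$.

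Identify $x\in X'$ with the set $\{(i,x_i):i\in J\}$. By maximality,
$$\text{each }T\subseteq J\times[m]\text{ is contained in at most }m^{-\varepsilon|T|}|X'|\text{ members of }X'.\tag{2}$$
The vector $(y_i(x_i))_{i\in F}$ is the same for all $x\in X'$. Let $\rho$ be its most frequent value over $y\in Y$. Let $Y'$ be the set of restrictions to $J$ of the tables in $Y$ with this value. Its density is at least $2^{-N\mu-N}$.

**Step 2: Random sets nearly contain a member.** Call $W\subseteq J\times[m]$ *poor* if $|x\setminus W|>\delta N/2$ for all $x\in X'$. Let $W$ contain each element independently with probability $q=1/(4s^2)$. We show that $W$ is poor with probability at most $2^{-N}$, using the argument of [18].

For a poor $W$ and $x\in X'$, choose a smallest set $T(x,W)$ of the form $x'\setminus W$ with $x'\in X'$ and $x'\subseteq W\cup x$. It is a subset of $x$ with more than $\delta N/2$ elements. Let $\mathcal T(W)$ be the family of these sets. Every member of $X'$ contains one of them, so (2) gives
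$$\sum_{T\in\mathcal T(W)}m^{-\varepsilon|T|}\ge1.$$

For each set $Z$ that contains a member of $X'$, fix one such member $x_Z$. If $T=T(x,W)$ and $Z=W\cup T$, then $x_Z\subseteq W\cup x$ and $x_Z\setminus W\subseteq T$. Minimality forces $T=x_Z\setminus W$, so $T\subseteq x_Z$. Moreover, $W=Z\setminus T$ and $\Pr[W]\le q^{-|T|}\Pr[Z]$. Since $qm^\varepsilon\to\infty$, for large $m$ we obtain
$$\Pr[\text{poor}]\le\sum_Z\Pr[Z]\sum_{\substack{T\subseteq x_Z\\|T|>\delta N/2}}(qm^\varepsilon)^{-|T|}\le2^N(qm^\varepsilon)^{-\delta N/2}\le2^{-N}.$$

**Step 3: Hashing.** Choose $H:J\times[m]\to[4s]$ uniformly at random. For $\xi\in[4s]^J$, let $W_\xi=\{(i,b):H(i,b)=\xi_i\}$. This set contains each element independently with probability $sq$, so it can be coupled to contain $s$ independent sets from Step 2. It is therefore poor with probability at most $2^{-Ns}$. Call $H$ *good* if no $W_\xi$ is poor. Then $H$ fails to be good with probability at most $(4s)^N2^{-Ns}$.

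Independently, choose $v\in\{\pm1\}^{J\times[4s]}$ uniformly, and define the tables $(v\circ H)_i(b)=v_i(H(i,b))$. With probability at least $(4s+1)^{-N}$, every $v_i$ has equally many entries of each sign. For each such $v$, the tables $v\circ H$ are uniformly distributed. Hence
$$\Pr[H\text{ is good and }v\circ H\in Y']\ge2^{-N\mu-N}(4s+1)^{-N}-(4s)^N2^{-Ns}\ge2^{-2N\mu}.$$
Fix a good $H$ for which $V=\{v:v\circ H\in Y'\}$ has density at least $2^{-2N\mu}$.

**Step 4: Shattering.** A set of coordinates is *shattered* by $V$ if every sign pattern on it extends to a member of $V$. Pajor's lemma [19] states that $V$ shatters at least $|V|$ sets.

By Hoeffding's inequality, a uniformly random subset of $J\times[4s]$ has fewer than $s$ elements in a given row with probability at most $e^{-s/2}$. It has more than $\delta N/2$ such rows with probability at most $2^Ne^{-s\delta N/4}<2^{-2N\mu}$. Thus some shattered set has at least $s$ elements in every row outside a set $I_0\subseteq J$ with $|I_0|\le\delta N/2$. Rename the hash values in each of these rows so that the shattered set contains $1,\dots,s$.

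For $\xi\in[s]^J$, choose $x^\xi\in X'$ with $|x^\xi\setminus W_\xi|\le\delta N/2$, and put
$$I_\xi=I_0\cup\{i\in J:H(i,x^\xi_i)\ne\xi_i\}.$$
For $\eta\in\{\pm1\}^{J\times[s]}$, choose $v\in V$ that agrees with $\eta$ on $(J\setminus I_0)\times[s]$. Let $y^\eta\in Y$ be an extension of $v\circ H$ with value $\rho$ on $F$. For $i\in J\setminus I_\xi$, we have $y^\eta_i(x^\xi_i)=v_i(\xi_i)=\eta_i(\xi_i)$, as required. ∎

## Appendix B. Proof of Lemma 6

Choose $Dh$ independent equations $\prod_{i\in e}z_i=b_e$, each with a uniform $k$-set $e$ and a uniform sign $b_e$. Fix $k$ so that, for large $h$, a random $k$-set has at least five elements in any given set of at least $\varepsilon h/2$ variables with probability at least $7/8$.

For a large constant $D$, Hoeffding's inequality and union bounds over $2^h$ choices show that the following hold with probability $1-o(1)$.

- (i) Every assignment violates a fraction of the equations within $\tau$ of $1/2$.
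- (ii) For every set $U$ of at least $\varepsilon h/2$ variables, at least $3/4$ of the equations have five or more variables in $U$.
- (iii) Every set of at most $\tau h/(4k)$ variables meets at most a fraction $\tau/2$ of the equations.

We also need expansion. If $j$ equations contain fewer than $(k-2)j$ variables, then at least $2j$ of their $kj$ successive draws repeat a variable. The probability that this happens for some $j$ equations is at most
$$\binom{Dh}{j}2^{kj}(2kj/h)^{2j}\le(C_1j/h)^j,$$
where $C_1$ depends only on $k$ and $D$. With $\beta_0=1/(4C_1)$, the sum over $1\le j\le\beta_0h$ is at most $1/3$. We can therefore fix a system that satisfies (i)–(iii) and the following.

- (iv) Any $j\le\beta_0h$ equations contain at least $(k-2)j$ variables.

Claim 1 is (i). For Claim 2, take $\delta=\tau^2/(16k)$. A set of at most $2\delta N$ coordinates has more than $\tau h/(4k)$ elements in at most $\tau K/2$ rounds. By (iii), it affects at most a fraction $\tau$ of all terms.

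For Claim 3, put $d_0=2\lfloor\beta_0h/4\rfloor$, which is at least $k$ for large $h$. We construct a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most $d_0$ in the variables of $J$. It will satisfy $\widetilde{\mathbb E}1=1$ and be nonnegative on squares of polynomials of degree at most $d_0/2$. Write $z_W=\prod_{i\in W}z_i$.

Call a round *free* if the set $U$ of its variables in $J$ has size at least $\varepsilon h/2$. At least a fraction $\varepsilon/2$ of the rounds are free. In a free round, keep the equations with at least five variables in $U$. After substituting $\rho$, they read $z_{e\cap U}=b'_e$. For a set $T$ of kept equations, let $\partial T$ be the symmetric difference of their sets $e\cap U$.

If $|T|\le\beta_0h$, then (iv) implies that at most $4|T|$ of the variable occurrences in $T$ belong to repeated variables. At least $5|T|$ occurrences are in $U$, so
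$$|\partial T|\ge|T|.\tag{3}$$

For $W\subseteq U$ with $|W|\le d_0$, set $\widetilde{\mathbb E}z_W=\prod_{e\in T}b'_e$ if $W=\partial T$ for some $T$ with $|T|\le\beta_0h$, and set $\widetilde{\mathbb E}z_W=0$ otherwise. By (3), such a $T$ has size at most $d_0$. It is unique, because the symmetric difference of two choices has size at most $2d_0\le\beta_0h$ and empty boundary.

Consider the moment matrix $(\widetilde{\mathbb E}z_{W\triangle W'})$ indexed by sets of size at most $d_0/2$. If $W\triangle W'=\partial T$ and $W'\triangle W''=\partial T'$ with $|T|,|T'|\le d_0$, then $W\triangle W''=\partial(T\triangle T')$, and the signs multiply. The nonzero entries thus define an equivalence relation, and each class gives a block $vv^{\mathsf T}$ for a sign vector $v$. The matrix is positive semidefinite.

Under $\widetilde{\mathbb E}$, the violation indicator of a kept equation has value 0, and that of any other equation has value at most 1. By (ii), $\widetilde{\mathbb E}g\le1/4$ in a free round. In any other round, let $\widetilde{\mathbb E}$ be evaluation at a fixed assignment, so that $\widetilde{\mathbb E}g\le1/2+\tau$.

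For a monomial that involves several rounds, multiply the values of its parts. The resulting moment matrix is a principal submatrix of a tensor product of positive semidefinite matrices, so it is positive semidefinite. We obtain
$$\widetilde{\mathbb E}G_\rho\le\tfrac12+\tau-\tfrac\varepsilon8,\qquad\text{and hence}\qquad\widetilde{\mathbb E}f\le-5\tau.$$
Since $\tau\le f\le3\tau$ on the cube, $\widetilde{\mathbb E}(f/\mathbb Ef+1/|J|)<0$. A nonnegative function of at most $d_0/2$ coordinates is the square of a polynomial of degree at most $d_0/2$. Therefore $\deg_+(f/\mathbb Ef+1/|J|)>d_0/2$, which proves Claim 3 with $\beta=\beta_0/5$. ∎
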